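# On what dropout learns in deep networks: From supervised loss to denoising and data recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a network trained only to predict labels must learn about its inputs. Without dropout, it need not learn how they are distributed. We show that with input dropout it becomes a generative model, whatever its architecture. For $\pm1$ features, two distributions share an optimal dropout network if and only if they coincide after deleting features that are jointly independent of everything else. The effect is robust. From any network with excess loss $\epsilon$ we extract, using forward passes alone, a denoiser whose sensitivity-weighted error is $O(\epsilon^{1/4})$ at most dropout rates. The bound holds for every distribution and does not depend on the input length. After a small random perturbation of the labels, inverse-polynomial excess loss also gives a polynomial-time sampler for every input distribution. Finally, a network that minimizes the dropout loss on $n$ examples with $d$ features reveals its training set, up to the same deletion. If the class sizes are coprime, $O(dn^2)$ forward passes suffice. In the worst case $d^{\Theta(\log n)}$ are necessary and sufficient.

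**Condensed Title:** On what dropout learns

## 1 Introduction

Two training recipes shaped the rise of deep learning, and both erase features at random. A denoising autoencoder learns to restore the erased features, which pretrains a network without labels (Vincent et al., 2010). Dropout asks the network to predict the label in spite of the erasures (Srivastava et al., 2014). After large supervised networks succeeded with dropout alone (Krizhevsky et al., 2012), it was natural to suspect that the second recipe does the work of the first.

Ithapu, Ravi and Singh (2017) listed this among the open questions of deep learning. They asked whether supervised dropout compensates for unsupervised pretraining, whether the two are related in theory, and when one is intrinsically better. Their evidence consists of upper bounds on gradient norms. Such bounds describe how quickly training approaches a stationary point, but not what the network knows once it is trained. We therefore ask the following.

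**(Q1)** Which features of the data distribution does an optimal dropout network determine?

**(Q2)** Does a network that is only nearly optimal contain a denoiser? Must its accuracy improve as the input gets longer?

**(Q3)** Can one efficiently generate data from such a network?

**(Q4)** What does a dropout network reveal about a finite training set?

*Overview:* We treat the network as a black box and assume only that its dropout loss is small. The results therefore apply to every depth, width, activation and optimizer. None of our procedures trains anything or sees a training example.

### 1.1 The compensation problem

Ordinary supervised training targets $\mathbb E[Y\mid X]$, which does not change when the inputs are reweighted. Dropout is different. Suppose that the features are $\pm1$, that the label is a scalar, and that feature $i$ has been erased from the corrupted input $u$. An optimal network $f$ must average over the two values of that feature. Solving for the weights in this average gives

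$$\Pr(X_i=1\mid u)=\frac{f(u)-f(u-e_i)}{f(u+e_i)-f(u-e_i)}.\tag{1}$$

The left side is exactly what a denoising autoencoder learns. Three obstacles separate (1) from an answer to our questions.

- *The denominator may vanish.* This can happen in all but a tiny fraction of the corrupted inputs, for instance when the retained features already determine the label.
- *The network is arbitrary off the data.* If feature $i$ is determined by $u$, then one of $u\pm e_i$ never occurs in training. On a finite training set this is the usual situation.
- *The denominator is small.* When $d$ features share the label evenly, each moves the prediction by about $d^{-1/2}$. A direct use of (1) then needs excess loss far below $1/d$.

**Main Contributions:** **(a)** We characterize exactly what an optimal dropout network determines, for arbitrary distributions of $\pm1$ features (Theorem 2). **(b)** We prove a dimension-free inequality between excess dropout loss and denoising error, with no assumption on the network or the distribution (Theorem 3 and Corollary 4). We also give a regime in which pretraining is intrinsically better (Proposition 5). **(c)** We reduce generative modeling to supervised dropout training with one perturbed scalar label (Theorem 6). **(d)** We recover training sets from forward passes, with a lower bound that matches up to a constant in the exponent (Theorem 7).

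### 1.2 Related Work

Dropout is usually analyzed as an ensemble method or a data-dependent regularizer (Baldi and Sadowski, 2014; Wager et al., 2013). Tahmassebpur et al. (2026) find that heavy input corruption turns networks into centroid classifiers. Denoisers are known to define generative models (Bengio et al., 2013; Uria et al., 2014). An imputation model combined with a classifier gives the optimal prediction under missing features (Covert et al., 2021; Liu et al., 2026). We prove the converse of this last fact.

Generative behavior in classifiers has been observed after adversarial training (Santurkar et al., 2019) and induced by an additional likelihood objective (Grathwohl et al., 2020). Yadin et al. (2024) obtain a denoiser from a network trained to classify the noise level. Haim et al. (2022) reconstruct training examples from weights through margin conditions, and Loo et al. (2024) prove recovery from weights in the infinite-width kernel regime. Theorem 7 uses no weights and no assumption on the architecture.

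The closest mathematical result is due to Geiger and Heckerman (1990). For strictly positive binary distributions, they show that two variables which are independent given every subset of the others lie in independent blocks. The strictly positive, two-class case of Theorem 2 can be deduced from this. Training sets and encoded real features are not strictly positive, and their result gives no error bounds or algorithms.

Several tools are borrowed. Identity (1) is Jeffrey's (1965) formula for probability in terms of desirability. Variable-disjoint factors of multilinear polynomials are standard in identity testing (Shpilka and Volkovich, 2010). Our averaging over dropout rates is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and we use biased Fourier expansions as in O'Donnell (2014). Perturbing the labels follows smoothed analysis (Spielman and Teng, 2004). Lemma 9 uses the recursion of Sauer (1972) and is close to the partial identifiers of Wigderson and Yehudayoff (2016).

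## 2 Preliminaries

### 2.1 Notation

Let $P$ be the law of an input $X\in\Omega^d$ and a square-integrable label $Y\in\mathbb R^K$. Class labels are one-hot vectors, and $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. We take $\Omega=\{-1,1\}$ unless stated otherwise. Logarithms written $\ln$ and all entropies are in nats.

A *context* is a vector $u\in(\Omega\cup\{0\})^d$, and $|u|$ is its number of nonzero entries. We write $X\succeq u$ if $X_i=u_i$ whenever $u_i\ne0$. The context is *feasible* if $P(X\succeq u)>0$. For feasible $u$ put

$$m(u)=\mathbb E[Y\mid X\succeq u],\qquad p_i(t\mid u)=P(X_i=t\mid X\succeq u).$$

Dropout at rate $\zeta\in(0,1)$ replaces $X$ by the entrywise product $X\circ Z$. The entries of $Z$ are independent Bernoulli$(\zeta)$ variables, independent of the data, so $\zeta$ is the probability of keeping a feature.

A *network* is any function $f$ from contexts to $\mathbb R^K$. Its dropout loss is $\mathbb E\|Y-f(X\circ Z)\|^2$, which exceeds the smallest possible value by

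$$\mathcal E_\zeta(f)=\mathbb E\|f(X\circ Z)-m(X\circ Z)\|^2 .$$

We call $f$ *optimal* if $\mathcal E_\zeta(f)=0$. This means that $f=m$ on all feasible contexts, a condition that does not depend on $\zeta$.

*Remark:* Cross-entropy has the same optimal networks. If the hidden layers also use dropout, take $f$ to be the mean output. By Jensen's inequality this does not increase the loss.

### 2.2 Roadmap

The exact theory rests on counting. A dropped $\pm1$ feature has three states, and three values determine a quadratic. Agreement of two optimal networks therefore becomes a polynomial identity, which we factor.

The approximate theory averages the network over further dropout. This removes the rough part of its error. At most rates, it also discards little information about any one feature.

**Why excess loss?** It separates what the objective demands from whether an optimizer meets the demand. There are finitely many contexts, so a sufficiently wide network can make it arbitrarily small. We do not prove that backpropagation does so. All proofs are in the appendix.

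## 3 Optimal Networks

A network has no reason to model a block of features that is unrelated to everything else. We first name what remains when such blocks are removed.

**Definition 1 (Core).** A set $B\subseteq[d]$ is *detached* if $X_B$ is independent of $X_{B^c}$ and $\mathbb E[Y\mid X]$ is almost surely a function of $X_{B^c}$. The *core* $C$ of $P$ is the complement of the largest detached set.

The proof of Theorem 2 shows that a largest detached set exists. For class labels, $B$ is detached exactly when $X_B$ is independent of $(X_{B^c},Y)$. A feature can lie in the core even if the label function ignores it. It is enough that a chain of dependencies links it to the label.

**Theorem 2 (Dropout determines the data).** *Let $P$ and $Q$ be any two laws with $\pm1$ features. Some network is optimal for both if and only if they have the same core $C$, the same law of $X_C$, and the same regression function $\mathbb E[Y\mid X_C]$.*

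*Remarks:* Suppose that the labels are classes and that the core of $P$ is $[d]$. Then a network that is optimal for $P$ is optimal for no other distribution. The theorem does not assume that the supports agree, and the network may behave arbitrarily on infeasible contexts.

There is also a structural reading. Write an optimal network as $f(u)=\psi(Wu)$, where $W$ is its first layer. Wherever its denominator is nonzero, (1) computes the optimal denoiser from $\psi(h)$ and $\psi(h\pm We_i)$, with $h=Wu$. The supervised first layer thus serves as the encoder of a denoising autoencoder, and the upper layers supply the decoder.

## 4 Unsupervised Pretraining

We now allow the network to make errors. In Algorithm 1 and Theorem 3, $\Omega$ may be any set of $q$ nonzero levels.

> **Algorithm 1: Dropout denoiser**
>
> **Input:** a network $f$, its rate $\zeta$, an offset $\delta<1-\zeta$, a context $u$, and a feature $i$ with $u_i=0$.
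>
> 1. Let $V$ keep each entry of $u$ independently with probability $\zeta/(\zeta+\delta)$. For each $t\in\Omega$ compute $\Phi_i(t)=\mathbb E[f(V+te_i)-f(V)]$.
> 2. Return a probability vector $\hat p_i$ on $\Omega$ that minimizes $\|\sum_t\hat p_i(t)\Phi_i(t)\|$.
> 3. Return the *sensitivity* $s_i=\sqrt d\,\min\{\|\sum_tw_t\Phi_i(t)\|:\ \sum_tw_t=0,\ \|w\|_1=1\}$.

Let $U^i$ be the input corrupted at rate $\zeta+\delta$, with feature $i$ erased. In this section $\hat p_i$, $s_i$ and $p_i$ are evaluated at $U^i$.

**Theorem 3 (Dropout vs. pretraining).** *For every $P$ and $\delta\in(0,1)$ there is a function $r\ge0$ with*

$$\int_0^{1-\delta}r(\zeta)\,d\zeta\le4\sqrt{\delta\,\operatorname{Var}(Y)\ln q}$$

*such that, for every rate $\zeta\in(0,1-\delta)$ and every network $f$,*

$$\frac1d\sum_{i=1}^d\mathbb E\big[s_i\,\|\hat p_i-p_i\|_1\big]\le2\sqrt{\mathcal E_\zeta(f)\Big(\frac1\zeta+\frac1\delta\Big)}+r(\zeta).\tag{2}$$

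*Remarks:* Let $\operatorname{Var}Y\le1$ and $\delta=\sqrt\epsilon$, and suppose that $\zeta\ge\sqrt\epsilon$ and $\mathcal E_\zeta(f)\le\epsilon$. Outside a set of rates of measure $\beta$, the right side is $O(\epsilon^{1/4}\sqrt{\ln q}/\beta)$. The exceptional set does not depend on the network. The network is trained at one fixed rate, and the bound does not involve $d$.

For $\pm1$ features, $s_i=\frac{\sqrt d}{2}\|\Phi_i(1)-\Phi_i(-1)\|$. A feature that moves the averaged prediction by $d^{-1/2}$ therefore has weight of order one. The weights are computed from the network, so the user can tell which reconstructions the bound covers. If $\|f\|\le1$, then $O(d/\beta^2)$ forward passes estimate $\Phi_i(t)$ with root mean square error $\beta/\sqrt d$.

The theorem also applies to a hidden layer that has finitely many nonzero activation levels and is followed by dropout. Take $X$ to be that layer and $f$ to be the layers above it.

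### 4.1 Perturbed labels

The sensitivity weights can be removed by perturbing the task. Let $(X,Y_0)$ have any law with $\pm1$ features and a scalar label $|Y_0|\le1$. For $\sigma\in(0,1]$ define

$$Y=Y_0+\frac{\sigma}{\sqrt d}\sum_{i=1}^dg_iX_i,\qquad g\ \text{uniform on }[-1,1]^d.\tag{3}$$

The vector $g$ is drawn once, before training. The network may depend on it in any measurable way, and our algorithms are not told its value. Write $\mu_i$ and $\hat\mu_i$ for the means of $p_i$ and $\hat p_i$.

**Corollary 4 (One output contains $d$ denoisers).** *Let $Y$ be given by (3), and draw $\zeta$ uniformly from $[\frac14,\frac12]$. Suppose that the network, which may depend on $g$ and $\zeta$, has $\mathcal E_\zeta(f)\le\epsilon$, where $0<\epsilon\le\frac1{16}$. With $\delta=\sqrt\epsilon$,*

$$\frac1d\sum_{i=1}^d\mathbb E\big[(1-\mu_i^2)\,|\hat\mu_i-\mu_i|\big]\le\frac{14\,\epsilon^{1/8}}{\sqrt\sigma},$$

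*where the expectation includes $g$ and $\zeta$.*

*Remarks:* The factor $1-\mu_i^2$ is the conditional variance of $X_i$. It is bounded below if each feature carries a fixed amount of independent flip noise. Some such factor is needed, because a constant feature is detached and its value cannot be recovered.

### 4.2 When pretraining is better

**Proposition 5 (Features far from the label).** *For even $d$ there is a family of distributions with core $[d]$, and one network $f$, such that $\mathcal E_\zeta(f)\le2^{-d}$ for every member and every rate. For every rate $\zeta$ and every fixed denoiser at that rate, some member has $\frac1d\sum_i\mathbb E(\hat\mu_i-\mu_i)^2\ge\zeta/8$.*

*Remarks:* No procedure that sees only $f$ can denoise the whole family. Thus Theorem 3 needs its weights and Corollary 4 needs its perturbation. The members are Markov chains, and the correlations of neighboring features identify them from $O(\log d)$ unlabeled examples.

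## 5 Sampling from a Dropout Network

A sampler visits contexts of every size. We therefore draw the rate uniformly from $[0,1]$ for each training example, and put $\mathcal E(f)=\int_0^1\mathcal E_\zeta(f)\,d\zeta$. The label is a scalar.

Call feature $i$ *sensitive* at $u$ if $|f(u+e_i)-f(u-e_i)|\ge\gamma$. Its *direct estimate* is (1), clipped to $[0,1]$. An insensitive feature will turn out to be almost determined, but (1) does not reveal its value. The algorithm reads that value at the step in which the feature becomes determined.

For two erased features $j,i$ write $f_{ab}=f(u+ae_j+be_i)$. For a real table $\pi=(\pi_{ab})_{a,b=\pm1}$, let $\operatorname{res}(\pi)\in\mathbb R^4$ have the entries

$$\sum_b\pi_{ab}(f_{ab}-f_{a0})\quad(a=\pm1),\qquad\sum_a\pi_{ab}(f_{ab}-f_{0b})\quad(b=\pm1).$$

> **Algorithm 2: Dropout sampler**
>
> **Input:** a network $f$, clipped to $[-2\sqrt d,2\sqrt d]$, a threshold $\gamma$, and the signs of the means $\mathbb EX_i$.
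>
> Set $u=0$. Let $\hat p_i$ be the direct estimate if $i$ is sensitive, and otherwise the point mass at the sign of $\mathbb EX_i$. Break all ties arbitrarily.
>
> Visit the features $j$ in uniformly random order. Draw $x_j\sim\hat p_j$ and put $u'=u+x_je_j$. For each unvisited $i$, compute a new $\hat p_i$ by the first rule that applies, and then set $u=u'$.
>
> 1. If $i$ is sensitive at $u'$, use its direct estimate there.
> 2. If $\hat p_j(x_j)\ge\frac34$, use the point mass at the value that the old $\hat p_i$ favors.
> 3. For $t=\pm1$, form the table $\pi^t_{x_j,b}=\hat p_j(x_j)\mathbf 1\{b=t\}$, $\ \pi^t_{-x_j,b}=\hat p_i(b)-\pi^t_{x_j,b}$. Use the point mass at the $t$ that minimizes $\|\operatorname{res}(\pi^t)\|_\infty$.
>
> **Output:** $x$, whose law we denote by $\hat P$.

**Theorem 6 (Dropout networks are generative models).** *Let $Y$ be given by (3), let $\alpha\in(0,1)$, and put $\gamma=\alpha\sigma/(4d^{5/2})$. If*

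$$\mathcal E(f)\le2^{-37}\alpha^7\sigma^4d^{-16},$$

*then Algorithm 2 uses $O(d^2)$ forward passes per sample, and $\mathbb E_g\,d_{\mathrm{TV}}(\hat P,P_X)\le\alpha$.*

*Remarks:* The input distribution needs no positivity, mixing or latent structure. The signs of the means matter only for nearly constant features. The exponents are not optimized. The point is that they are constants: near-optimal dropout training with a single perturbed label is at least as hard as learning a sampler, up to polynomial factors.

## 6 Finite Training Sets

Now let $P$ be the empirical law of $n\ge2$ examples with unperturbed class labels. Here (1) can fail as soon as the examples that extend $u$ all belong to one class. We use an algorithmic form of Theorem 2 instead.

Write $P_S$ for the law of $(X_S,Y)$. Write $x\wedge x'$ for the context that keeps the entries on which $x$ and $x'$ agree.

> **Algorithm 3: Training set recovery**
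>
> **Input:** $n$, and a network $f$ whose outputs are rounded to the nearest fractions in $[0,1]$ with denominator at most $n$.
>
> Start with $S=\emptyset$ and $P_\emptyset=f(0)$. Try the sets $T\subseteq S^c$ with $1\le|T|\le\log_2n$ as follows. Restart after each acceptance, and stop when no set is accepted.
>
> 1. Let $\mathcal W=\operatorname{supp}(X_S)\times\{-1,1\}^T$. Let $\mathcal U$ be the test set that Lemma 9 in the appendix builds for $\{x\wedge x':x,x'\in\mathcal W\}$.
> 2. By linear programming, find a labeled distribution $Q$ on $\mathcal W$ with $Q(X\succeq u,\,Y=y)=f_y(u)\,Q(X\succeq u)$ for all $u\in\mathcal U$ and all classes $y$.
> 3. If no nonempty subset of $T$ is detached for $Q$, accept: replace $S$ by $S\cup T$ and $P_S$ by $Q$.

**Theorem 7 (Recovering the training set).** *Suppose that $\|f(u)-m(u)\|_\infty<1/(2n^2)$ at every feasible context with $|u|\le4\log_2n$.*

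*(a) Algorithm 3 returns the core $C$ and the labeled training set restricted to $C$, in time $d^{\log_2n}\operatorname{poly}(n,d,K)$.*

*(b) If the class sizes have greatest common divisor one, then $C$ consists of all nonconstant features. One sweep over the singletons $T$ then suffices. It takes polynomial time and at most $4dn^2+1$ forward passes.*

*(c) Let $n=2^{k+1}$ with $1\le k\le d-2$. Suppose that a randomized algorithm recovers, with probability at least $\frac12$, every training set of size $n$ with core $[d]$ from every optimal network. Then it needs at least $\big(\frac12\binom dk-1\big)/n$ forward passes.*

*Remarks:* Optimal networks satisfy the hypothesis. So do networks with $\mathcal E(f)<\big(4n^5(d+1)d^{4\log_2n}\big)^{-1}$, because a feasible context of size $\ell$ has probability at least $1/\big(n(d+1)\binom d\ell\big)$. For $n\le2^{\sqrt d}$, the bound in (c) is $d^{\Omega(\log n)}$.

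## 7 Discussion

### 7.1 Real-valued features

Theorem 2 fails for features with three levels. Take $d=1$ and $\mathbb E[Y\mid X]=X/4$ on $\{1,2,3\}$. The laws $(\frac13,\frac13,\frac13)$ and $(\frac14,\frac12,\frac14)$ share an optimal network. However, the theorem allows any support, so it applies when dropout acts on any $\pm1$ encoding of quantized data. There is also a partial analogue for Gaussian noise injection.

**Proposition 8 (Gaussian noise).** *For $X\in\mathbb R^d$ and $Y\in[0,1]$, let $m_t(x)=\mathbb E[Y\mid X+\sqrt t\,N=x]$, where $N$ is an independent standard Gaussian vector. Suppose that two distributions have the same $m_t$ for all $t$ in an open interval, and that one of these functions has a nondegenerate local maximum. Then they have the same law of $X$ and the same regression function.*

We do not have a full characterization in the Gaussian case.

### 7.2 Multi-center studies

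Ithapu et al. (2017) consider medical centers that cannot pool their data and combine separately trained networks instead. Theorem 7 shows that this need not protect the data. A center that fits the dropout objective accurately enough discloses its examples to anyone who can evaluate its network. The required accuracy is high, and we have not tested how closely practical training approaches it.

### 7.3 The questions – Revisited

**(Q1)** For $\pm1$ features, an optimal network determines the distribution on the core, and in general nothing else (Theorem 2).

**(Q2)** A nearly optimal network denoises the features to which it is sensitive, and the required accuracy does not depend on $d$ (Theorem 3). Features far from the label can require exponential accuracy (Proposition 5).

**(Q3)** Yes, for every input distribution, once the label is slightly perturbed (Theorem 6).

**(Q4)** An accurate network reveals the whole training set on its core (Theorem 7).

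## 8 Conclusion

Supervised dropout and denoising pretraining are related by more than their use of noise. To predict a label well from erased inputs, a network has to model the inputs, and the model can be read from its outputs. We gave the exact extent of this effect, a dimension-free bound for imperfect networks, and procedures that extract samples and training sets. The best exponents in Theorems 3 and 6 remain open.

## 9 Appendix

### 9.1 Proof of Theorem 2

Define the multilinear polynomials

$$F_0(u)=\mathbb E_P\prod_i(1+u_iX_i),\qquad F_k(u)=\mathbb E_P\Big[Y_k\prod_i(1+u_iX_i)\Big]\quad(1\le k\le K).$$

Their coefficients are Fourier coefficients, so they determine the law of $X$ and the regression function. In particular, $B$ is detached if and only if

$$F_k(u)=F_k(u_{B^c},0)\,F_0(0,u_B)\qquad\text{for all }0\le k\le K.\tag{4}$$

*The core.* Let $D=\gcd(F_0,\dots,F_K)$. Since $F_0(0)=1$, we may normalize $D(0)=1$. Put $A_k=F_k/D$, and let $C$ be the set of variables that occur in some $A_k$.

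Degrees in a variable add under multiplication, and each $F_k$ is multilinear. So $D$ contains no variable of $C$, and $F_k(u)=A_k(u_C)D(u_{C^c})$. Setting either block of variables to zero gives

$$A_k=F_k(u_C,0),\qquad D=F_0(0,u_{C^c}).$$

By (4), $C^c$ is detached.

If $B$ is any detached set, then $F_0(0,u_B)$ divides $D$. Each nonzero $A_k$ therefore divides $F_k(u_{B^c},0)$, and contains no variable of $B$. Hence $B\subseteq C^c$. Thus $C$ is the core, and $(A_0,\dots,A_K)$ encodes the law of $X_C$ and the function $\mathbb E[Y\mid X_C]$.

*Necessity.* Let $G_k$ and $A'_k$ be the corresponding polynomials for $Q$. At a context $u$ we have $\prod_i(1+u_iX_i)=2^{|u|}\mathbf 1\{X\succeq u\}$. A network that is optimal for $P$ therefore satisfies $F_k(u)=f_k(u)F_0(u)$ at every context, both sides being zero at infeasible ones. If it is also optimal for $Q$, then

$$F_k(u)G_0(u)=G_k(u)F_0(u)\qquad\text{for all }k\text{ and all }u\in\{-1,0,1\}^d.\tag{5}$$

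The rest of the argument uses only (5). Both sides have degree at most two in each variable, so (5) is an identity of polynomials. Canceling the two greatest common divisors gives $A_kA_0'=A_k'A_0$.

Thus $A_0$ divides $A_kA_0'$ for every $k\ge0$. The $A_k$ have no common factor, so $A_0$ divides $A'_0$. By symmetry and $A_0(0)=A_0'(0)=1$, we get $A_0=A_0'$. It follows that $A_k=A_k'$ for all $k$, as required.

*Sufficiency.* Under either law, $m(u)=\mathbb E[Y\mid X_C\succeq u_C]$ at feasible contexts. This common function, extended arbitrarily, is optimal for both. ∎

### 9.2 Proof of Theorem 3

Put $\zeta'=\zeta+\delta$, and let $Z'$ be a mask of rate $\zeta'$. Keep each of its ones independently with probability $\zeta/\zeta'$ to obtain a mask $Z$ of rate $\zeta$. Let $U^i$ and $V^i$ be $X\circ Z'$ and $X\circ Z$ with entry $i$ erased. For a function $h$ on feasible contexts, write

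$$\partial_ih=h(V^i+X_ie_i)-h(V^i).$$

Given $U^i$, the variables $X_i$ and $V^i$ are independent. Hence $\sum_tp_i(t)\Phi_i(t)=\mathbb E[\partial_if\mid U^i]$. By the definitions of $s_i$ and $\hat p_i$,

$$s_i\|\hat p_i-p_i\|_1\le\sqrt d\,\Big\|\sum_t(\hat p_i(t)-p_i(t))\Phi_i(t)\Big\|\le2\sqrt d\,\big\|\mathbb E[\partial_if\mid U^i]\big\|.\tag{6}$$

We write $f=\xi+m$ and bound the two contributions separately.

*The error $\xi$.* Fix $X$. Let $\chi_j=(Z_j-\zeta)/\sqrt{\zeta(1-\zeta)}$ and $\chi_S=\prod_{j\in S}\chi_j$, and define $\chi'_S$ from $Z'$ in the same way. Both systems are orthonormal. Expand $\xi(X\circ Z)=\sum_Sc_S\chi_S$. Then

$$\partial_i\xi=\frac1{\sqrt{\zeta(1-\zeta)}}\sum_{S\ni i}c_S\,\chi_{S\setminus i}.$$

Direct calculation gives $\mathbb E[\chi_j\mid Z']=\rho\chi_j'$, where

$$\rho^2=\frac{\zeta(1-\zeta')}{\zeta'(1-\zeta)},\qquad1-\rho^2=\frac{\delta}{\zeta'(1-\zeta)}.$$

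Also $k\rho^{2(k-1)}\le\sum_{j<k}\rho^{2j}\le1/(1-\rho^2)$. Parseval's identity, averaged over $X$, now gives

$$\sum_i\mathbb E\big\|\mathbb E[\partial_i\xi\mid X,Z']\big\|^2=\mathbb E\sum_{S\neq\emptyset}\frac{|S|\rho^{2(|S|-1)}\|c_S\|^2}{\zeta(1-\zeta)}\le\mathcal E_\zeta(f)\Big(\frac1\zeta+\frac1\delta\Big).\tag{7}$$

The context $U^i$ is a function of $(X,Z')$. By Jensen's inequality and Cauchy–Schwarz, $\frac2{\sqrt d}\sum_i\mathbb E\|\mathbb E[\partial_i\xi\mid U^i]\|$ is at most the first term on the right of (2).

*The optimal rule $m$.* Condition on $(U^i,V^i)$. Let $a=p_i(\cdot\mid U^i)$ and $b=p_i(\cdot\mid V^i)$, so the support of $a$ lies in that of $b$. On the latter, put $h_t=m(V^i+te_i)-m(V^i)$. The tower property gives $\sum_tb_th_t=0$. By Cauchy–Schwarz,

$$\Big\|\sum_ta_th_t\Big\|^2=\Big\|\sum_t(a_t-b_t)h_t\Big\|^2\le\sum_t(\sqrt{a_t}-\sqrt{b_t})^2\cdot2\sum_t(a_t+b_t)\|h_t\|^2.$$

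The first factor is at most $\mathrm{KL}(a\,\|\,b)$. The expectation of this divergence is $I_i=H_i(\zeta)-H_i(\zeta+\delta)$, where $H_i(\zeta)=H(X_i\mid V^i)$. The second factor has expectation $4J_i$, where $J_i=\mathbb E\|\partial_im\|^2$. Jensen's inequality and Cauchy–Schwarz give

$$\frac2{\sqrt d}\sum_i\mathbb E\big\|\mathbb E[\partial_im\mid U^i]\big\|\le\frac4{\sqrt d}\sum_i\sqrt{I_iJ_i}\le4\Big(\frac1d\sum_iI_i\Big)^{1/2}\Big(\sum_iJ_i\Big)^{1/2}.$$

Define $r(\zeta)$ to be the last expression. It does not depend on $f$, and (2) follows from (6).

*The integral of $r$.* Since $0\le H_i\le\ln q$,

$$\int_0^{1-\delta}I_i\,d\zeta=\int_0^\delta H_i-\int_{1-\delta}^1H_i\le\delta\ln q.$$

Differentiate the product measure of the mask, and use $\mathbb E[\partial_im\mid V^i]=0$. This gives

$$\frac d{d\zeta}\mathbb E\|m(X\circ Z)\|^2=\sum_i\mathbb E\big[\|m(V^i+X_ie_i)\|^2-\|m(V^i)\|^2\big]=\sum_iJ_i.$$

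Hence $\int_0^1\sum_iJ_i\,d\zeta=\operatorname{Var}\mathbb E[Y\mid X]\le\operatorname{Var}Y$. Cauchy–Schwarz in $\zeta$ completes the proof. ∎

### 9.3 Proof of Corollary 4

Let $b_i=(\Phi_i(1)-\Phi_i(-1))/2$. Then $s_i=\sqrt d\,|b_i|$ and $\|\hat p_i-p_i\|_1=|\hat\mu_i-\mu_i|$. Contexts with $|\mu_i|=1$ contribute nothing. At the other contexts both $V^i\pm e_i$ are feasible, and we define $b_i^*$ like $b_i$, with $m$ in place of $f$.

The law of $X$ does not depend on $g$. By (3), $\sqrt d\,b_i^*$ equals $\sigma g_i$ plus a term that does not involve $g_i$. So for each such context and each $\lambda>0$,

$$\Pr_g\big(\sqrt d\,|b_i^*|\le\lambda\big)\le\lambda/\sigma.$$

Next, $\mathbb E[\partial_i\xi\mid X,Z']$ equals $(b_i-b_i^*)X_i$ plus a function of $U^i$. Its conditional variance given $U^i$ is $(1-\mu_i^2)(b_i-b_i^*)^2$. Since $1/\zeta\le4\le1/\delta$, (7) gives

$$\sum_i\mathbb E\big[(1-\mu_i^2)(b_i-b_i^*)^2\big]\le2\sqrt\epsilon.$$

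Pointwise, we have

$$(1-\mu_i^2)|\hat\mu_i-\mu_i|\le2\cdot\mathbf 1\{\sqrt d\,|b_i^*|\le\lambda\}+\frac{s_i|\hat\mu_i-\mu_i|+2\sqrt d\,(1-\mu_i^2)|b_i-b_i^*|}{\lambda}.$$

Finally, $\mathbb E_g\operatorname{Var}Y\le\frac43$, so $\mathbb E\,r(\zeta)\le16\sqrt{\frac43\delta\ln2}\le15.4\,\epsilon^{1/4}$. Average the pointwise inequality and apply (2) and Cauchy–Schwarz. The result is at most

$$\frac{2\lambda}\sigma+\frac{(2\sqrt2+15.4+2\sqrt2)\,\epsilon^{1/4}}{\lambda}\le\frac{2\lambda}\sigma+\frac{22\,\epsilon^{1/4}}\lambda.$$

Choose $\lambda^2=11\sigma\epsilon^{1/4}$. ∎

### 9.4 Proof of Proposition 5

Let $Y=X_0$ be a uniform sign, and let $X_i=X_{i-1}N_i$ for independent signs $N_i$. Set $\mathbb EN_i=\frac12$ for $i\le d/2$. The family consists of all choices $\mathbb EN_i=\pm\frac12$ for $i>d/2$. Neighboring variables are correlated, so the core is $[d]$.

If $j$ is the first retained feature of $u$, then $m(u)=u_j\prod_{i\le j}\mathbb EN_i$. Let $f(u)=2^{-j}u_j$ when $j\le d/2$, and $f(u)=0$ otherwise. Then $(f-m)^2\le2^{-d}$ everywhere, for every member.

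For $i>d/2$, negating $X_i$ permutes the family. It preserves the law of the context with $i$ erased, and it negates $\mu_i$. Averaged over the family, any fixed denoiser therefore has $\mathbb E(\hat\mu_i-\mu_i)^2\ge\mathbb E\mu_i^2$. Conditioning only on entry $i-1$ of the context shows that $\mathbb E\mu_i^2\ge\zeta/4$. Sum over the $d/2$ such features. ∎

### 9.5 Proof of Theorem 6

Put

$$R=2\sqrt d,\qquad\kappa=\frac\alpha{8d},\qquad\tau=\frac{\kappa\gamma}{256R},\qquad\eta=\frac{\gamma\tau}2.$$

The hypothesis then reads $\mathcal E(f)\le\alpha\eta^2/(8d^3)$. Since $|m|\le R$, clipping does not increase the size of the error $\xi=f-m$.

*Good paths.* Draw $X\sim P_X$ and a uniformly random order. Let $u_k$ reveal the first $k$ features. Call the path *good* if the following hold for all $k$.

- **(G1)** For every set $T$ of at most two unrevealed features, including the empty set, $\mathbb E\big[|\xi(u_k+\sum_{i\in T}X_ie_i)|\ \big|\ X\succeq u_k\big]\le\eta$.
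- **(G2)** Every unrevealed $i$ with $0<p_i(1\mid u_k)<1$ has $|m(u_k+e_i)-m(u_k-e_i)|\ge2\gamma$.
- **(G3)** The value revealed at step $k\ge1$ had conditional probability at least $\kappa$ given $u_{k-1}$.

Under a uniform rate, the size of the mask is uniform on $\{0,\dots,d\}$. So the mean squared errors at the $d+1$ sizes sum to $(d+1)\mathcal E(f)$. By Jensen's and Markov's inequalities and a union bound over $k$ and $T$, (G1) fails with probability at most

$$\Big(1+d+\tbinom d2\Big)\frac{(d+1)\,\mathcal E(f)}{\eta^2}\le\frac{4d^3\,\mathcal E(f)}{\eta^2}\le\frac\alpha2.$$

The path is independent of $g$. The difference in (G2) is $2\sigma g_i/\sqrt d$ plus a term that does not involve $g_i$. There are at most $d^2$ pairs $(k,i)$, so (G2) fails with probability at most $d^{5/2}\gamma/\sigma=\alpha/4$. Condition (G3) fails with probability at most $d\kappa=\alpha/8$.

*Two facts.* Suppose that (G1) and (G2) hold at $u$, and that $i$ is unrevealed.

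First, $|\sum_tp_i(t\mid u)f(u+te_i)-f(u)|\le2\eta$. If $i$ is sensitive, its direct estimate therefore has error at most $2\eta/\gamma=\tau$.

Second, if $i$ is insensitive, then $\min_tp_i(t\mid u)\le\tau$. Indeed, if the minimum is positive, (G2) gives $|\xi(u+e_i)|+|\xi(u-e_i)|\ge\gamma$. Then (G1) gives $\gamma\min_tp_i(t\mid u)\le\eta$.

*The invariant.* Feed the algorithm the true values of $X$. We claim that while the path is good, $|\hat p_i(1)-p_i(1\mid u)|\le\tau$ for all unrevealed $i$. The two facts prove this at $u=0$ and whenever rule 1 is used.

Now let $i$ be insensitive at $u'=u+x_je_j$, and let $s$ be the value with $p_i(s\mid u')\ge1-\tau$. We must show that the algorithm chooses $s$.

Under rule 2, the old estimate satisfies $\hat p_i(s)\ge(\frac34-\tau)(1-\tau)-\tau>\frac12$. So $s$ is chosen.

Under rule 3, we have $p_j(x_j\mid u)\ge\kappa$ and $p_j(-x_j\mid u)\ge\frac14-\tau\ge\kappa$. Since $\kappa>\tau$, the second fact shows that $j$ is sensitive at $u$.

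Let $\pi^*$ be the law of $(X_j,X_i)$ given $u$. Its residual would vanish with $m$ in place of $f$, so (G1) gives $\|\operatorname{res}(\pi^*)\|_\infty\le2\eta$. Each entry of $\pi^s$ is within $3\tau$ of the corresponding entry of $\pi^*$. Hence

$$\|\operatorname{res}(\pi^s)\|_\infty\le2\eta+12R\tau\le13R\tau.\tag{8}$$

Let $\Delta$ be the largest of the four differences $|f_{a,1}-f_{a,-1}|$ and $|f_{1,b}-f_{-1,b}|$, for $a,b=\pm1$. Any two of the four values $f_{ab}$ differ by at most $2\Delta$. The bound on $\operatorname{res}(\pi^*)$ puts $f_{a0}$ within $2\eta/\kappa$ of a convex combination of $f_{a,1}$ and $f_{a,-1}$. Since $j$ is sensitive,

$$\gamma\le|f_{1,0}-f_{-1,0}|\le2\Delta+\frac{4\eta}\kappa\le2\Delta+\frac\gamma2.$$

So $\Delta\ge\gamma/4$. The table $\pi^s-\pi^{-s}$ has entries $\pm\hat p_j(x_j)$ in a checkerboard pattern. Therefore

$$\|\operatorname{res}(\pi^s)-\operatorname{res}(\pi^{-s})\|_\infty=\hat p_j(x_j)\,\Delta\ge\frac{\kappa\gamma}8=32R\tau.$$

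With (8), this gives $\|\operatorname{res}(\pi^{-s})\|_\infty\ge19R\tau$. Again $s$ is chosen, and the invariant holds.

*Coupling.* Run the sampler and the true path in the same order, and couple each draw maximally. The invariant at step $k$ uses only the path up to $u_k$. While the two paths agree and are good, the next draws differ with probability at most $\tau$. Thus

$$\mathbb E_g\,d_{\mathrm{TV}}(\hat P,P_X)\le\frac\alpha2+\frac\alpha4+\frac\alpha8+d\tau\le\alpha.$$

The start uses $2d+1$ forward passes, and each pair $(j,i)$ uses at most nine. ∎

### 9.6 Proof of Theorem 7

Identify a context with its set of pairs $(i,u_i)$ for which $u_i\neq0$.

**Lemma 9 (Small test sets).** *Let $\mathcal A$ be a family of $M\ge1$ distinct finite sets. One can compute in polynomial time a family $\mathcal U$ of at most $M$ sets, each of size at most $\log_2M$ and each contained in a member of $\mathcal A$, with the following property. If $\sum_{A\in\mathcal A}c_A\mathbf 1\{u\subseteq A\}=0$ for all $u\in\mathcal U$, then every $c_A$ is zero.*

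*Proof.* We use induction on the ground set. If it is empty, take $\mathcal U=\{\emptyset\}$. Otherwise choose an element $z$, and put

$$\mathcal A'=\{A\setminus z:A\in\mathcal A\},\qquad\mathcal A''=\{A\in\mathcal A:z\notin A,\ A\cup z\in\mathcal A\}.$$

Then $|\mathcal A'|+|\mathcal A''|=M$ and $|\mathcal A''|\le M/2$. Take the test set of $\mathcal A'$, together with the members of the test set of $\mathcal A''$ with $z$ added. An empty family has no tests. The stated size and containment properties follow.

The first group of tests forces $c_A+c_{A\cup z}=0$ for every $A\in\mathcal A'$, where missing coefficients count as zero. So $c$ is supported on the pairs $A,A\cup z$ with $A\in\mathcal A''$. The second group then forces $c_{A\cup z}=0$ on these pairs. Each level of the recursion handles $M$ sets in total, which bounds the running time. ∎

*Part (a).* Call $S$ *connected* if $P_S$ has no nonempty detached set. Intersecting a detached set with $S$ gives a detached set of $P_S$. So a connected $S$ lies in the core, and every detached set of $P_{S\cup T}$ lies in $T$. We show that the algorithm always holds a connected $S$ and the true $P_S$. This is so at the start.

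We have $|\mathcal W|\le n^2$. Hence there are at most $n^4$ tests, each of size at most $4\log_2n$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so rounding gives $m(u)$ exactly at feasible tests. At infeasible tests, the constraint for $P_{S\cup T}$ reads $0=0$. Thus $P_{S\cup T}$ solves the linear program.

For any solution $Q$ and any class $y$, consider

$$P(X\succeq u,Y=y)\,Q(X\succeq u)-Q(X\succeq u,Y=y)\,P(X\succeq u).$$

This function vanishes on $\mathcal U$. On contexts supported in $S\cup T$, it is a linear combination of the functions $\mathbf 1\{u\subseteq x\wedge x'\}$ with $x,x'\in\mathcal W$. By Lemma 9 it vanishes on all these contexts.

This is condition (5) for $P_{S\cup T}$ and $Q$. So they have the same core and the same law on it. Consequently $T$ is accepted exactly when $S\cup T$ is connected, and in that case $Q=P_{S\cup T}$.

It remains to show progress. If $S\ne C$, then $X_{S^c}$ is not independent of $(X_S,Y)$. Some conditional law of $X_{S^c}$ then differs from its marginal law. The difference is supported on at most $n$ points, so Lemma 9 detects it on at most $\log_2n$ features. Among these features, choose a minimal set $T$ such that $X_T$ is not independent of $(X_S,Y)$.

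Suppose that a nonempty $B\subseteq T$ were detached for $P_{S\cup T}$. By minimality, $X_{T\setminus B}$ is independent of $(X_S,Y)$. Then so is $X_T$, a contradiction. Hence $S\cup T$ is connected.

The algorithm therefore stops with $S=C$, after at most $d$ acceptances. The multiplicities of the examples are given by $nP_C$. Each trial takes polynomial time, which gives the stated bound.

*Part (b).* Suppose that $X_i$ is independent of $Y$, and let $\theta=P(X_i=1)$. Then $\theta n_y$ is an integer for each class size $n_y$. These sizes have greatest common divisor one, so $\theta\in\{0,1\}$.

Thus every nonconstant feature is dependent on $Y$. By the proof of (a), its singleton is accepted at any stage. Constant features are detached. Each of the $d$ trials has $|\mathcal W|\le2n$ and uses at most $4n^2$ forward passes.

*Part (c).* Code the two classes as $\pm1$. Choose a uniformly random $T\subseteq[d]$ of size $k$, and a uniformly random $a\in\{-1,1\}^{T^c}$. The training set consists of the $2^{k+1}$ examples

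$$x_T\in\{-1,1\}^T,\qquad x_{T^c}=\omega a,\qquad y=\omega\prod_{i\in T}x_i\qquad(\omega=\pm1).$$

Its core is $[d]$. Indeed, a detached set contains all of $T^c$ or none of it. If it were nonempty, the relation $y\,\omega\prod_{i\in T}x_i=1$ would express a uniform sign determined by that set as a function of the remaining variables.

Let $f=m$ on feasible contexts and $f=0$ elsewhere. Then $f(u)\neq0$ only if $u$ is feasible and retains all of $T$. For a fixed $u$ with $|u|=\ell$, this has probability at most

$$\frac{\binom\ell k}{\binom dk}\cdot2^{1-(\ell-k)}\le\frac n{\binom dk}.$$

Fix the coins of an algorithm that makes $N$ queries, and consider its run when every answer is zero. The true run differs from this one with probability at most $Nn/\binom dk$.

Since $d-k\ge2$, the training set determines $T$. So the output of the all-zero run is correct with probability at most $1/\binom dk$. Success with probability $\frac12$ therefore requires $Nn+1\ge\frac12\binom dk$. ∎

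### 9.7 Proof of Proposition 8

Let $\nu_t$ and $\nu'_t$ be the densities of $X+\sqrt t\,N$ under the two laws. They are positive and real analytic in $x$. Both $\nu_t$ and $\nu_tm_t$ solve the heat equation $\partial_t=\frac12\Delta$. Therefore

$$\partial_tm_t-\tfrac12\Delta m_t=\langle\nabla\ln\nu_t,\nabla m_t\rangle.$$

The same holds for $\nu_t'$ on the given interval, so $\langle\nabla\ln(\nu_t/\nu_t'),\nabla m_t\rangle=0$. Hence $\nu_t/\nu_t'$ is constant along the gradient flow of $m_t$.

Fix a $t$ for which $m_t$ has a nondegenerate local maximum. All ascending flow lines in a neighborhood converge to that point, so the ratio is constant on this neighborhood. By analyticity and normalization, $\nu_t=\nu_t'$ everywhere. Gaussian convolution is injective on finite measures. Applying this to $\nu_t$ and to $\nu_tm_t$ proves both claims. ∎
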